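# Linear Regression with Limited Observation in Every Sign-Invariant Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge and Lasso regression can be learned from two attributes per example, reading no more attributes in total than the standard full-information bounds require. We determine how far this phenomenon extends.

Take any convex set of regressors that is invariant under sign changes of the coordinates, and let $\rho(t)$ be its Rademacher complexity on $t$ complete examples. We give one algorithm which, from two attributes per example and $nd$ attributes in total, attains excess risk $\tilde O(\rho(n)+\max_{ab=n}\rho(a)\rho(b))$. In high dimension, no better bound in terms of $\rho$ is possible.

It follows that limited observation is essentially free for every sign-invariant norm that is learnable at a dimension-free rate. We also find the minimax rate, up to logarithms, for all $\ell_p$ balls with $p>2$, where limited observation has a polynomial price at high accuracy. Finally, we show that the phenomenon fails for the trace norm.

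## 1. Introduction

Measuring an attribute often costs more than recruiting a subject. A clinical study may have many volunteers, each of whom agrees to only a few tests. The natural resource is then the total number of attributes read during training.

Cesa-Bianchi et al. (2010) asked whether a learner who sees only $k$ of the $d$ attributes of each example can make do with the same total as a learner who sees complete examples. Hazan & Koren (2012) formulated regression over a general $\ell_p$ ball and showed that the answer is positive for $p=1$ and $p=2$. Each of their proofs uses a sampling rule, designed for the norm at hand, that estimates a prediction from one attribute with bounded variance. This leaves open what happens for other regularizers. For the $\ell_\infty$ ball, for instance, importance sampling can have variance of order $d$.

We answer the question for all *sign-invariant* regularizers, meaning those that depend only on the magnitudes of the coefficients. They include all $\ell_p$ norms, the elastic net, sorted $\ell_1$ norms, and group norms with or without overlaps. Let $\rho(t)$ be the Rademacher complexity on $t$ complete examples, and suppose the attribute budget equals that of $n$ complete examples. For fixed $k\ge2$, the rate is
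$$\rho(n)+\max_{ab=n}\rho(a)\rho(b)$$
up to logarithmic factors.

Thus limited observation is free when the learning curve is a power law, as it is for Ridge and Lasso. At worst, it squares the number $n$ required. Table 1 lists some consequences.

| Constraint | Complete examples | $k$ attributes per example |
|:--|:--:|:--:|
| Any sign-invariant sequence norm with dimension-free sample complexity $m_{\rm full}(\varepsilon)$ | $d\,m_{\rm full}(\varepsilon)$ | $\tilde O\big(d\,m_{\rm full}(\varepsilon)^{1+o(1)}\big)$ |
| $\ell_p$ ball, $2<p\le\infty$ | $O\big(d\min\{\varepsilon^{-p},d^{1-2/p}\varepsilon^{-2}\}\big)$ | $\tilde\Theta\big(d\min\{\varepsilon^{-p},d^{2-4/p}\varepsilon^{-2}\}\big)$ |
| Trace norm, small constant $\varepsilon$ | $O(d\log d)$ | $\Omega(d^{3/2})$ |

Table 1. Total number of attributes for a small excess risk $\varepsilon$, with $k\ge2$ and $p$ fixed. The last column is proved here.

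A single algorithm gives all of our upper bounds. It needs no knowledge of $\rho$ or of the data domain, and it has no step size to tune. Its guarantee holds with high probability, a question that Hazan & Koren left open for their algorithms.

### 1.1. Related work

The limited attribute observation (LAO) model is due to Ben-David & Dichterman (1998). The closest work is Hazan & Koren (2012). From it we take the split of the budget between the residual and the gradient direction, the use of clipping, and the use of the EG updates of Kivinen & Warmuth (1997). Their sampling rule comes from Clarkson et al. (2010). Li et al. (2021) extended that rule to $\ell_p$ balls with $1<p\le2$ for matrix games, where the variance is still bounded.

Kukliansky & Shamir (2014) improved the Ridge and Lasso bounds for favorable distributions by estimating second moments in a first phase. They also suggested, without analysis, estimating predictions by sampling in proportion to weight times typical magnitude. Our sampler is a multi-scale form of that suggestion, with quantiles in place of moments.

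Bullins et al. (2016) proved limits on the attainable precision for one attribute per example and for non-smooth losses. Kou et al. (2027) treat margin classification when attributes are erased at random. We know of no earlier rate that covers general sign-invariant norms.

We also use the weighted entropy of multi-scale online learning (Bubeck et al., 2017) and square functions from the theory of Banach lattices (Lindenstrauss & Tzafriri, 1979). The goal of one method for all geometries follows Srebro et al. (2011), who consider full information.

## 2. Setting and Result Statement

### 2.1. Linear regression

A *problem* consists of an origin-symmetric convex body $W\subset\mathbb R^d$ and a nonempty subset $X$ of the unit ball of the norm
$$\|x\|:=\max_{w\in W}w^\top x .$$
Examples are drawn independently from a distribution $\mathcal D$ on $X\times[-1,1]$. The risk of $w$ is $L_{\mathcal D}(w)=\mathbf E[\ell(w^\top x,y)]$, where $\ell(\hat y,y)=\frac12(\hat y-y)^2$ except in Section 4. The excess risk is $L_{\mathcal D}(w)-\min_W L_{\mathcal D}$.

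Absolute values, products, quotients and inequalities of vectors are coordinatewise, with $0/0=0$. The symbol $\lesssim$ hides universal constants.

The problem is *sign-invariant* if $W$ is closed under changing the sign of any coordinate. In that case $|w'|\le|w|$ and $w\in W$ imply $w'\in W$. Also, $|x'|\le|x|$ implies $\|x'\|\le\|x\|$, and $|w|^\top|x|\le\|x\|$ for $w\in W$.

An LAO learner receives $m$ examples. It sees every label and at most $k\le d$ attributes of each example, chosen adaptively. It must output a regressor in $W$. Our lower bounds allow it to revisit examples, while our algorithm makes one pass. Throughout,
$$n:=km/d$$
is the number of complete examples that the same budget would buy.

The *learning curve* of a problem is its worst-case Rademacher complexity
$$\rho(t):=\sup_{x_1,\dots,x_t\in X}\mathbf E\Big\|\frac1t\sum_{i=1}^t\sigma_ix_i\Big\|\le 1,$$
where the $\sigma_i$ are independent uniform signs. Empirical risk minimization on $t$ complete examples has expected excess risk $O(\rho(t))$ (Bartlett & Mendelson, 2002).

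We use Khintchine's inequality in the form $\|c\|_2\le\sqrt2\,\mathbf E|\sum_i\sigma_ic_i|$ (Szarek, 1976).

**Claim 2.1.** *For integers $1\le s\le t$,*
$$\rho(t)\le\rho(s),\qquad s\rho(s)\le t\rho(t),\qquad \sqrt s\,\rho(s)\le2\sqrt t\,\rho(t).$$

*Proof.* An average of $t$ vectors is the mean of its sub-averages of size $s$, which gives the first inequality. The second follows from Jensen's inequality. For the third, repeat each of $s$ vectors $c=\lfloor t/s\rfloor\ge t/2s$ times. By symmetry and the inequalities of Jensen and Khintchine, $t\rho(t)\ge cs\rho(cs)\ge\sqrt{c/2}\,s\rho(s)$. □

For real $t>0$ put $\rho(t)=\rho(\lceil t\rceil)$. Dividing the argument by $K\ge1$ then increases $\rho$ by a factor $O(\sqrt K)$. Our rate is
$$\Psi_k(n):=\rho(n)+\max\{\rho(a)\rho(b):\ ab=kn,\ a,b\ge k\},$$
where an empty maximum is zero.

### 2.2. Limitations on LAO regression

The following three theorems are proved in Section 5. The first shows that no learning curve guarantees a rate better than $\Psi_k$. Like the Ridge lower bound of Hazan & Koren, it concerns the regime $n=O(d)$.

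**Theorem 2.2.** *Let $\rho$ be the learning curve of any problem, with $\rho(1)=1$, and let $1\le n\le2^{-13}d$. There is a sign-invariant problem in $\mathbb R^d$, with learning curve at most $\rho$, on which every learner has expected excess risk $\Omega(\Psi_k(n))$ for some $\mathcal D$.*

For $\ell_p$ balls we obtain a bound at all sample sizes.

**Theorem 2.3.** *Let $2\le p\le\infty$ and $1/p+1/q=1$. Let $W$ and $X$ be the unit balls of $\ell_p^d$ and $\ell_q^d$, with $d>2k$ and $n\ge1$. Every learner has, for some $\mathcal D$, expected excess risk at least*
$$c_k\min\{n^{-1/p},\ d^{1-2/p}n^{-1/2}\},$$
*where $c_k>0$ depends only on $k$.*

The last bound shows that sign-invariance cannot be dropped. Let the attributes be the $d=s^2$ entries of an $s\times s$ matrix. Let $W$ be the trace-norm ball and $X$ the spectral-norm ball. Here $\rho(t)\lesssim\sqrt{(\log d)/t}$ by the matrix Khintchine inequality (Tropp, 2012), just as for the Lasso.

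**Theorem 2.4.** *Fix $k$. For all sufficiently large even $s$, every learner for trace-norm regression with $m\le c\,d^{3/2}/k^4$ examples has expected excess risk at least $c$ for some $\mathcal D$. Here $c>0$ is universal.*

### 2.3. Our algorithmic results

For every sign-invariant problem and every $k\ge2$, we obtain excess risk
$$\tilde O\big(\Psi_k(n)\big)$$
under the squared loss. For any convex 1-Lipschitz loss we obtain
$$\tilde O\big(\rho(n)+\rho(k)\big).$$

If $\rho(t)\le Ct^{-\gamma}$ with $C\ge1$, then $\Psi_k(n)\le2C^2n^{-\gamma}$, so the same power law holds with limited observation. In general $\Psi_k(n)\le\rho(n)+\rho(\sqrt{kn})$. Hence if $\rho(t)\le\varepsilon$, then $\frac dk(t+t^2/k)$ examples always suffice for excess risk $\tilde O(\varepsilon)$.

## 3. An algorithm for LAO least-squares regression

The gradient $(w^\top x-y)x$ is built from products of two attribute values. We first learn how rare each value is, assigning it rarity $a$ if larger values occur about once in $a$ examples. We then discard a product when its two rarities multiply to more than about $kn$. Values of rarity $a$ turn out to contribute only $O(\rho(a))$ to any prediction, in root mean square. This controls both the bias and the variance.

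Set $\Lambda=\lceil6\ln(4dm/\delta)\rceil$ and $T=\lceil m/2\rceil$. If $n<8\Lambda$, the algorithm outputs $0$. Otherwise, let $\kappa$ and $N$ be the largest powers of two with $2\kappa\le k$ and $4N\Lambda\lceil d/k\rceil\le m$. Then
$$\kappa>\frac k4,\qquad \frac n{16\Lambda}\le N\le\frac n{4\Lambda},\qquad \frac{dN}\kappa\le\frac{2T}\Lambda. \tag{1}$$
The *levels* are $\mathcal A=\{1,2,4,\dots,N\}$. An extra index $0$ stands for the label. We write $\mathcal A_0=\mathcal A\cup\{0\}$, so $|\mathcal A_0|\le\Lambda$.

The first phase produces threshold vectors $z_1\le z_2\le z_4\le\dots\le z_N$. Let $x^{\le a}$ keep the coordinates of $x$ with $|x[j]|\le z_a[j]$ and set the others to zero. Put
$$x^{>a}=x-x^{\le a},\qquad x^{(1)}=x^{\le1},\qquad x^{(a)}=x^{\le a}-x^{\le a/2}\quad(a\ge2).$$
Let $b_0=N$ and $\tau_0=1$. For $a,b\in\mathcal A$ define
$$b_a=\min\Big\{N,\frac{\kappa N}a\Big\},\qquad \tau_a=2+\frac{2\Lambda^2\|z_a\|}\kappa,\qquad \zeta_b=\sum_{c\in\mathcal A,\,c\le b}\sqrt{\frac bc}\;z_c .$$
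The vector of inverse step sizes is
$$G=\frac d\kappa\sum_{a\in\mathcal A_0}\tau_a\zeta_{b_a}.$$

The iterates lie in $V=\{(v^+,v^-)\in\mathbb R_+^{2d}:v^++v^-\in W\}$. Projections use the divergence
$$\Delta(u,v)=\sum_{j,\pm}G[j]\Big(u^\pm[j]\ln\frac{u^\pm[j]}{v^\pm[j]}-u^\pm[j]+v^\pm[j]\Big).$$
Coordinates with $G[j]=0$ always receive a zero gradient estimate. They are held at zero and omitted from the updates.

---

**Algorithm 1** AESIR (Attribute Efficient Sign-Invariant Regression)

**Input:** $m$ examples, budget $k\ge2$, body $W$, confidence $\delta$

**Output:** regressor $\bar w\in W$

1. Split $[d]$ into $\lceil d/k\rceil$ sets of size at most $k$. Observe each set on $2N\Lambda$ fresh examples.
2. For $a\in\mathcal A$, let $z_a[j]$ be the $\Lambda$-th largest of the first $2a\Lambda$ observed values of $|x[j]|$.
3. Set $v_1^\pm[j]=\|e_j\|/2d$.
4. For $t=1,\dots,T$, take a fresh example $(x,y)$ and do the following.
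   - Set $w_t=v_t^+-v_t^-$.
   - Let $\pi$ be the average over $a\in\mathcal A$ of the probability vectors $|w_t|z_a/(|w_t|^\top z_a)$. Use the uniform distribution when a denominator vanishes.
   - Independently draw $j_1,\dots,j_\kappa\sim\pi$ and a uniform $\kappa$-subset $I\subseteq[d]$. Observe these attributes.
   - For $a\in\mathcal A$, set $\hat\phi_a=\frac1\kappa\sum_{r=1}^\kappa w_t[j_r]\,x^{(a)}[j_r]/\pi[j_r]$. Let $\phi_a$ be $\hat\phi_a$ clipped to $[-\tau_a,\tau_a]$, and let $\phi_0=-y$.
   - Set $\tilde g_t=\frac d\kappa\,\mathbf 1_I\sum_{a\in\mathcal A_0}\phi_a\,x^{\le b_a}$.
   - Set $\tilde v^\pm=v_t^\pm\exp(\mp\tilde g_t/G)$ and $v_{t+1}=\arg\min_{v\in V}\Delta(v,\tilde v)$.
5. Return $\bar w=\frac1T\sum_tw_t$.

---

Each iteration takes $\tilde O(d)$ arithmetic operations and one projection, which is a convex program in $2d$ variables.

**Theorem 3.1.** *For every sign-invariant problem, every $\mathcal D$ and every $2\le k\le d$, with probability at least $1-\delta$ the output of AESIR satisfies*
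$$L_{\mathcal D}(\bar w)\le\min_{w\in W}L_{\mathcal D}(w)+O\big(\Lambda^5\,\Psi_k(n)\big).$$

The algorithm does not depend on $X$, so one may take $X$ to be the support of the data.

### 3.1. Analysis

The theorem rests on four lemmas. The first says that the thresholds are approximate quantiles.

**Lemma 3.2.** *With probability at least $1-\delta/2$ over the first phase, for all $j$ and all $a\in\mathcal A$ a fresh example satisfies*
$$\Pr\big[|x[j]|>z_a[j]\big]\le\frac1a,\qquad \Pr\big[|x[j]|\ge z_a[j]\big]\ge\frac1{4a}.$$

*Proof.* Represent $|x[j]|$ as $F(U)$, with $U$ uniform on $[0,1]$ and $F$ non-increasing. Then $z_a[j]=F(U_*)$, where $U_*$ is the $\Lambda$-th smallest of $2a\Lambda$ uniform variables. The first probability is at most $U_*$, and the second is at least $U_*$. By Chernoff's bounds, $U_*\in[1/4a,1/a]$ except with probability $e^{-\Lambda/6}+e^{-\Lambda/4}$. Take a union bound over the at most $dm$ pairs $(j,a)$. □

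From now on we condition on this event. The next lemma connects the learning curve to the layers $x^{(a)}$.

**Lemma 3.3.** *For all $a\in\mathcal A$ and $w\in W$,*
$$\|z_a\|\lesssim a\rho(a),\qquad \mathbf E\big(|w|^\top|x^{>a}|\big)^2\lesssim\rho(a)^2,\qquad \mathbf E\big(|w|^\top|x^{(a)}|\big)^2\lesssim\rho(a)^2 .$$

*Proof.* Take $x_1,\dots,x_a\in X$ and scalars $c_i\ge0$. Form a list $x'_1,\dots,x'_t$ in which $x_i$ appears $\lfloor c_i^2\rfloor+1$ times, so that $a\le t\le a+\sum_ic_i^2$. Coordinatewise,
$$\max_i c_i|x_i|\le\Big(\sum_r(x'_r)^2\Big)^{1/2}\le\sqrt2\,\mathbf E\Big|\sum_r\sigma_rx'_r\Big| .$$
Since the norm is monotone and convex,
$$\Big\|\max_ic_i|x_i|\Big\|\le\sqrt2\,t\rho(t)\le\sqrt2\Big(a+\sum_ic_i^2\Big)\rho(a).$$
Now draw the $x_i$ independently from $\mathcal D$, and let $c_i=c(x_i)$ for a function $c\ge0$ with $\mathbf Ec(x)^2\le1$. By Jensen's inequality,
$$\mu:=\mathbf E\max_{i\le a}c(x_i)|x_i|\quad\text{satisfies}\quad\|\mu\|\le3a\rho(a). \tag{2}$$

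For the first claim take $c=1$. The maximum in coordinate $j$ is at least $z_a[j]$ with probability at least $1-e^{-1/4}>1/5$. Hence $z_a\le5\mu$.

For the second claim let $M=|w|^\top|x^{>a}|$. We may assume $\mathbf EM^2>0$, and we take $c=M/\sqrt{\mathbf EM^2}$. Consider the events on which exactly one of the $a$ samples exceeds $z_a[j]$ in magnitude. They show that
$$\mu[j]\ge a(1-1/a)^{a-1}\,\mathbf E\big[c\,|x^{>a}[j]|\big]\ge\frac ae\,\mathbf E\big[c\,|x^{>a}[j]|\big].$$
Therefore, by (2),
$$\sqrt{\mathbf EM^2}=\mathbf E[cM]\le\frac ea\,|w|^\top\mu\le3e\rho(a).$$

For $a\ge2$, the third claim follows from $|x^{(a)}|\le|x^{>a/2}|$ and $\rho(a/2)\le2\rho(a)$. For $a=1$, it follows from $\|x\|\le\rho(1)$. □

Let $\gamma_0=1$ and $\gamma_a=\rho(a)$ for $a\in\mathcal A$, and define
$$\psi:=\max_{a\in\mathcal A_0}\gamma_a\rho(b_a)\ \ge\ \rho(N).$$
We write $\mathbf E_t$ for expectation given everything before iteration $t$.

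**Lemma 3.4.** *For every $t$ and every $v\in W$:*

1. *$|\tilde g_t|\le G$ and $\|G\|\lesssim\Lambda^3T\psi$;*
2. *$\mathbf E_t\big[|v|^\top(\tilde g_t^2/G)\big]\lesssim\Lambda^2\psi$;*
3. *$\big|v^\top(\nabla L_{\mathcal D}(w_t)-\mathbf E_t\tilde g_t)\big|\lesssim\Lambda\psi$.*

*Proof.* Let $M_0=1$ and $M_a=|w_t|^\top|x^{(a)}|\le1$ for $a\in\mathcal A$. By Lemma 3.3, $\mathbf E_tM_a^2\lesssim\gamma_a^2$. Given the example, the $\kappa$ terms averaged in $\hat\phi_a$ are independent. Each has mean $w_t^\top x^{(a)}$, mean absolute value $M_a$, and absolute value at most $H_a:=\Lambda\|z_a\|$.

*Part 1.* We have $|\phi_a|\le\tau_a$ and $|x^{\le b}|\le z_b\le\zeta_b$, so $|\tilde g_t|\le G$. Lemma 3.3 and Claim 2.1 give
$$\|\zeta_b\|\lesssim\sqrt b\sum_{c\le b}\sqrt c\,\rho(c)\lesssim\Lambda b\rho(b).$$
Since $ab_a\le\kappa N$,
$$\tau_ab_a\rho(b_a)\lesssim N\rho(N)+\Lambda^2N\gamma_a\rho(b_a)\lesssim\Lambda^2N\psi .$$
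Summing over $a$ and using (1) gives $\|G\|\lesssim\Lambda^4(dN/\kappa)\psi\lesssim\Lambda^3T\psi$.

*Part 2.* By Cauchy–Schwarz in each coordinate,
$$\frac{\tilde g_t^2}G\le\frac d\kappa\mathbf 1_I\sum_{a\in\mathcal A_0}\frac{\phi_a^2}{\tau_a}\cdot\frac{(x^{\le b_a})^2}{\zeta_{b_a}} .$$
Given the example, $\phi_a^2/\tau_a\le|\phi_a|$ has expectation at most $M_a$ and is independent of $I$. A coordinate in layer $c\le b$ has magnitude at most $z_c[j]\le\sqrt{c/b}\,\zeta_b[j]$. Thus
$$\frac{(x^{\le b})^2}{\zeta_b}\le\sum_{c\le b}\sqrt{\frac cb}\,|x^{(c)}|.$$
Using Cauchy–Schwarz again, together with Lemma 3.3 and Claim 2.1,
$$\mathbf E_t\Big[|v|^\top\frac{\tilde g_t^2}G\Big]\le\sum_a\sum_{c\le b_a}\sqrt{\frac c{b_a}}\;\mathbf E_t\big[M_a\,|v|^\top|x^{(c)}|\big]\lesssim\sum_a\sum_{c\le b_a}\gamma_a\sqrt{\frac c{b_a}}\,\rho(c)\lesssim\Lambda^2\psi .$$

*Part 3.* We first bound the effect of clipping, given the example. Assume $H_a>0$, since otherwise $\hat\phi_a=0$. Let $Y_1,\dots,Y_\kappa$ be the absolute values of the terms of $\hat\phi_a$. Since $\mathbf Ee^{Y_r/H_a}\le e^{2/H_a}$,
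$$\Pr\Big[\sum_{r\ge2}Y_r>2\kappa+\Lambda H_a\Big]\le e^{-\Lambda}.$$
As $\kappa\tau_a=2\kappa+2\Lambda H_a$ and $Y_1\le H_a$, symmetry and independence give
$$\mathbf E|\phi_a-\hat\phi_a|\le\mathbf E\Big[Y_1\mathbf 1\Big\{\sum_rY_r>\kappa\tau_a\Big\}\Big]\le e^{-\Lambda}M_a .$$

Next, write
$$w_t^\top x-y=-y+\sum_{a\in\mathcal A}w_t^\top x^{(a)}+w_t^\top x^{>N}.$$
Since $|v|^\top|x|\le1$, the bias in direction $v$ is at most
$$\sum_{a\in\mathcal A_0}\mathbf E_t\big[M_a|v|^\top|x^{>b_a}|\big]+\mathbf E_t\big[|w_t|^\top|x^{>N}|\big]+e^{-\Lambda}\sum_{a\in\mathcal A}\mathbf E_tM_a .$$
By Lemma 3.3, the first two terms are $O(\Lambda\psi)$ and $O(\rho(N))$. The third is at most $\rho(1)/N\le\rho(N)$. □

The last lemma is a regret bound that uses only the first two parts of Lemma 3.4.

**Lemma 3.5.** *Suppose that parts 1 and 2 of Lemma 3.4 hold for some number $\psi$. For any fixed $w_\star\in W$, with probability at least $1-e^{-\Lambda}$,*
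$$\frac1T\sum_{t=1}^T\mathbf E_t[\tilde g_t]^\top(w_t-w_\star)\lesssim\Lambda^4\psi .$$

*Proof.* Write $\bar v_t=v_t^++v_t^-$. The vector $\bar v_1$ is dominated by the average of the points $\|e_j\|e_j\in W$, so $v_1\in V$. Hence $|w_t|\le\bar v_t\in W$ for all $t$.

Let $u\in V$ consist of the positive and negative parts of $w_\star$. Since $u^\pm[j]\le\|e_j\|$,
$$\Delta(u,v_1)\le|w_\star|^\top G\ln(2d)+\bar v_1^\top G\le\Lambda\|G\|.$$
A Bregman projection onto $V$ does not increase the divergence from $u$. Also, $e^{-s}-1\le-s+s^2$ for $|s|\le1$. Therefore
$$\Delta(u,v_{t+1})-\Delta(u,v_t)\le\Delta(u,\tilde v)-\Delta(u,v_t)\le-Z_t,$$
where
$$Z_t:=\tilde g_t^\top(w_t-w_\star)-\bar v_t^\top(\tilde g_t^2/G).$$
Summing gives $\sum_tZ_t\le\Lambda\|G\|$.

Let $h_t=(2\bar v_t+|w_\star|)/3\in W$. Then $|Z_t|\le3h_t^\top|\tilde g_t|\le3\|G\|$, and by Cauchy–Schwarz,
$$\mathbf E_tZ_t^2\le9\,(h_t^\top G)\,\mathbf E_t\big[h_t^\top(\tilde g_t^2/G)\big]\lesssim\|G\|\Lambda^2\psi.$$
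Freedman's inequality (1975) states that a martingale with increments at most $R$ and total conditional variance at most $\Sigma$ is $O(\sqrt{\Lambda\Sigma}+\Lambda R)$ with probability at least $1-e^{-\Lambda}$. It yields
$$\sum_t\mathbf E_tZ_t\lesssim\Lambda\|G\|+\sqrt{\Lambda^3T\|G\|\psi}\lesssim\Lambda^4T\psi .$$
Finally, add $\sum_t\mathbf E_t[\bar v_t^\top(\tilde g_t^2/G)]\lesssim\Lambda^2T\psi$. □

*Proof (of Theorem 3.1).* If $n<8\Lambda$, the excess risk of $0$ is at most $\rho(1)\lesssim\sqrt\Lambda\,\rho(n)$.

Otherwise, let $w_\star$ minimize the risk over $W$. By convexity and the four lemmas, with probability at least $1-\delta$,
$$L_{\mathcal D}(\bar w)-L_{\mathcal D}(w_\star)\le\frac1T\sum_t\nabla L_{\mathcal D}(w_t)^\top(w_t-w_\star)\lesssim\Lambda^4\psi .$$

It remains to check that $\psi\lesssim\sqrt\Lambda\,\Psi_k(n)$, which follows from (1). If $a\le k$, then $b_a\ge N/4$, so $\gamma_a\rho(b_a)\lesssim\sqrt\Lambda\,\rho(n)$. If $k<a\le N$, put $b=kn/a\ge k$. Then $b_a\ge b/(64\Lambda)$, so $\gamma_a\rho(b_a)\lesssim\sqrt\Lambda\,\rho(a)\rho(b)$. □

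### 3.2. Regression over $\ell_p$ balls

Let $p\ge2$, and let $x_1,\dots,x_t$ lie in the unit ball of $\ell_q^d$. Since $q\le2$,
$$\mathbf E\Big\|\sum_i\sigma_ix_i\Big\|_q^q\le\sum_j\Big(\sum_ix_i[j]^2\Big)^{q/2}\le t.$$
Also $\|\cdot\|_2\le\|\cdot\|_q\le d^{1/2-1/p}\|\cdot\|_2$. Hence
$$\rho(t)\le\min\{t^{-1/p},\,d^{1/2-1/p}t^{-1/2}\},\qquad \Psi_k(n)\le2\min\{n^{-1/p},\,d^{1-2/p}n^{-1/2}\}.$$
For fixed $k$, Theorems 2.3 and 3.1 therefore match up to the factor $\Lambda^5$. The LAO rate in dimension $d$ is the full-information Rademacher bound in dimension $d^2$.

### 3.3. Regression with a dimension-free rate

Fix a sign-invariant norm on the finitely supported real sequences. In each dimension $d$, let $X$ be its unit ball and $W$ the dual ball. Let $m_{\rm full}(\varepsilon)$ be the least number of complete examples that suffices, in every dimension, to output a regressor in $W$ with expected excess risk at most $\varepsilon$.

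**Corollary 3.6.** *Suppose $m_{\rm full}(\varepsilon)<\infty$ for all $\varepsilon>0$. Then $m_{\rm full}(\varepsilon)=\varepsilon^{-p+o(1)}$ for some $p\in[2,\infty)$. For every $p'>p$, AESIR attains excess risk $\varepsilon$ with probability $1-\delta$ from*
$$O\Big(\frac dk\,\varepsilon^{-p'}\log^{5p'}\frac d{\varepsilon\delta}\Big)$$
*examples. The constant depends only on the norm and on $p'$.*

*Proof.* A norm has *type* $r$ if $\mathbf E\|\sum\sigma_ix_i\|\le C(\sum\|x_i\|^r)^{1/r}$ for all finite sequences. Let $q\in[1,2]$ be the supremum of its types, and let $p$ be the conjugate exponent.

For $p'>p$ we have $\rho(t)\le Ct^{-1/p'}$ in every dimension. This gives $m_{\rm full}(\varepsilon)=O(\varepsilon^{-p'})$, and the stated sample bound follows from Theorem 3.1.

For the lower bound on $m_{\rm full}$ we use the theorem of Maurey & Pisier (1976): $\ell_q$ is finitely representable in every infinite-dimensional Banach space whose supremal type is $q$. So for every $S$ there are vectors $x_1,\dots,x_S$, finitely supported by density, with
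$$\tfrac12\|c\|_q\le\Big\|\sum_ic_ix_i\Big\|\le\|c\|_q\qquad\text{for all }c\in\mathbb R^S.$$

Draw $u\in\{\pm1\}^S$ uniformly, and let $\mathcal D$ be uniform on the pairs $(x_i,u_i)$. Put $\gamma=S^{-1/p}/2$. By Hahn–Banach, some $w\in W$ has $w^\top x_i=\gamma u_i$ for all $i$. Its risk is at most $\frac12-\frac34\gamma$.

The labels of unseen points are independent of the learner's output. A learner with $m\le S/16$ complete examples thus has expected risk at least
$$\frac12-\frac1S\,\mathbf E\Big\|\sum_{i\text{ seen}}u_ix_i\Big\|\ge\frac12-\frac{m^{1/q}}S\ge\frac12-\frac\gamma2 .$$
Its expected excess risk is at least $S^{-1/p}/8$. Hence $p<\infty$ and $m_{\rm full}(\varepsilon)=\Omega(\varepsilon^{-p})$. □

## 4. Support-vector regression

Now let $\ell(\cdot,y)$ be any convex 1-Lipschitz function on $\mathbb R$, such as the insensitive absolute loss of SVR. Hazan & Koren treat SVR with a budget that holds in expectation. We keep the budget strict. Some error that does not vanish with $m$ is then unavoidable for the absolute loss (Bullins et al., 2016).

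Modify AESIR by putting $a_*=\min\{\kappa,N\}$ and
$$\hat y=\sum_{a\in\mathcal A,\,a\le a_*}\hat\phi_a,\qquad \phi_0\in\partial\ell(\hat y,y),\qquad \tilde g_t=\frac d\kappa\mathbf 1_I\,\phi_0\,x^{\le N},\qquad G=\frac d\kappa\zeta_N .$$

**Theorem 4.1.** *For every sign-invariant problem, the modified algorithm has excess risk $O(\Lambda^5(\rho(n)+\rho(k)))$ with probability at least $1-\delta$.*

In particular, $d$ examples with $k$ attributes each attain the Rademacher bound of $k$ complete examples, up to logarithms and whatever the shape of $\rho$.

*Proof.* The case $n<8\Lambda$ is as before. Otherwise, note that $|\phi_0|\le1$ and that $\phi_0$ is independent of $I$. The $a=0$ terms in the proof of Lemma 3.4 then give parts 1 and 2 with $\psi=\rho(N)$, so Lemma 3.5 applies.

Convexity and the Lipschitz property give
$$\ell(w_t^\top x,y)-\ell(w_\star^\top x,y)\le\phi_0\,(w_t-w_\star)^\top x+2|\hat y-w_t^\top x| .$$
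By Lemma 3.3, the first term has expectation at most $\mathbf E_t[\tilde g_t]^\top(w_t-w_\star)+O(\rho(N))$.

Given the example, $\hat\phi_a$ has variance at most $H_aM_a/\kappa$. Hence
$$\mathbf E_t|\hat y-w_t^\top x|\lesssim\rho(a_*)+\sum_{a\le a_*}\sqrt{\Lambda a/\kappa}\;\rho(a)\lesssim\rho(N)+\Lambda^{3/2}\rho(\kappa).$$
Average over $t$, and apply Lemma 3.5 and (1). □

## 5. Proofs of the Lower Bounds

All three bounds use the same mechanism. Each example has two independent uniform signs $\sigma$ and $\xi$, and its label is $y=\lambda\sigma$. One group of attributes carries $\sigma+\xi$. A second group carries $\xi$, multiplied by unknown signs $u$. A good regressor cancels $\xi$, which requires learning $u$. Since the label is independent of $\xi$, this takes two informative observations in the same example.

In each construction, $\mathbf E[w^\top x\mid\sigma,\xi]=P(\sigma+\xi)/2-Q\xi$ for linear functions $P,Q$ of $w$. Consequently
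$$L_{\mathcal D}(w)=\tfrac12\big(\tfrac P2-\lambda\big)^2+\tfrac12\big(\tfrac P2-Q\big)^2+\tfrac12\mathbf E\operatorname{Var}(w^\top x\mid\sigma,\xi)\ \ge\ \tfrac14(\lambda-Q)^2. \tag{3}$$

The sign vector $u$ is drawn uniformly. Let $\mathcal T$ be a transcript that determines the learner's output. Let $\mathbf P_u$ be its law given $u$, and put $\bar u=\mathbf E[u\mid\mathcal T]$. By Pinsker's inequality and the independence of the signs, for any law $\mathbf P_0$,
$$\mathbf E\|\bar u\|_2^2\le2\sum_cI(u_c;\mathcal T)\le2I(u;\mathcal T)\le2\,\mathbf E_u\mathrm{KL}(\mathbf P_u\|\mathbf P_0). \tag{4}$$

### 5.1. Sign-invariant problems

Let $W$ be the unit $\ell_p$ ball, with $p\ge2$. Take integers $1\le a\le b$ and $h\ge1$, scales $\mu,\nu>0$, and $\theta\in(0,1]$. Let $g=2k$. When $\theta=1$ we also allow $g=1$.

There are $a$ *reference* attributes and $h$ *columns*. Each column has $b$ *cells*, and each cell has $g$ attributes. Each of the $S=hb$ cells has a hidden sign $u_c$. We need $a+gS\le d$. An example is generated as follows.

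- One uniformly chosen reference attribute is *active* and equals $\mu(\sigma+\xi)/2$.
- Independently in each column, one uniformly chosen cell $c$ is *active*. With probability $\theta$, all its attributes equal $-\nu\xi u_c$. Otherwise the cell is *noisy* and equals $\pm\nu(\mathbf 1-g\,e_r)$, with a uniform sign and a uniform $r\in[g]$.
- All other attributes are zero.

The attributes of a noisy cell sum to zero. Define
$$\alpha=\tfrac12\mu a^{-1/p},\qquad \beta=\tfrac12\nu hg\,(gS)^{-1/p},\qquad \lambda=\alpha/2 .$$

**Lemma 5.1.** *If $\beta\le\alpha/8$ and*
$$256\,\theta^2km\min\{1,2k/a\}\le Sb, \tag{5}$$
*then every learner has expected excess risk at least $\theta\alpha\beta/32$ for some $u$.*

*Proof.* Call a query a *find* if it is the first to touch a given active cell, or the active reference attribute, of an example. We tell the learner about every find.

*Simulation.* The attributes of a cell are exchangeable. We may therefore draw in advance the position of the exceptional attribute $r$ in the learner's query order. With probability $(1-\theta)/2$, an active cell is noisy and this position is at most $k$. Its answers are then independent of $u$ and $\xi$.

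Otherwise all its answers equal $-\nu\xi\chi$, where $\chi$ is a sign independent of $\xi$ with mean $\theta'u_c$, and $\theta'=2\theta/(1+\theta)\le2\theta$. Call drawing $\chi$ a *toss*.

If the first find in an example is such a cell, its answer is $\nu$ times a uniform sign $s$ that is independent of $\chi$. A simulator can draw $s$ and postpone the toss until a second find, at which point it sets $\xi=-s\chi$. Tosses are thus needed only for cells found in examples with at least two finds.

Tosses are the simulator's only access to $u$. Let $F$ be their total number, let $\mathcal T$ be the simulator's transcript, and let $\mathbf P_0$ be its law with fair tosses. Each toss contributes at most $\theta'^2$ to the divergence, so (4) gives
$$\mathbf E\|\bar u\|_2^2\le8\theta^2\,\mathbf EF .$$

*Counting finds.* Fix an example and a column. Let $f_i$ be the probability that the active cell is found as the $i$-th distinct cell probed. The probability that an $i$-th cell is probed with no earlier find in that column is $(b-i+1)f_i$. This is at least $f_i+(b-i)f_{i+1}$, so $f_i$ is non-increasing. The expected number of probes is therefore at least
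$$\sum_i(b-i+1)f_i\ge\frac b2\sum_if_i.$$
Summing over columns, an example yields at most $2k/b$ cell finds in expectation.

Suppose also that $a>2k$. Given the past, each query is a find with probability at most $2/a$, and a cell find with probability at most $2/b$. The number of tosses in an example is at most the number of ordered pairs consisting of a cell find and another find. Its expectation is at most $4k^2/(ab)$.

Thus $\mathbf EF\le m(2k/b)\min\{1,2k/a\}$, and (5) gives $\mathbf E\|\bar u\|_2^2\le S/16$.

*Risk of the learner.* Here $Q=\frac{\theta\nu}b\sum_cu_cw(c)$, where $w(c)$ is the sum of the weights in cell $c$. Condition on $\mathcal T$ and apply Hölder's inequality. Since $q\le2$,
$$\mathbf EQ\le\frac{\theta\nu}b(gS)^{1/q}\big(\mathbf E\|\bar u\|_2^2/S\big)^{1/2}\le\frac{\theta\beta}2 .$$
By (3) and Jensen's inequality, the learner's expected risk is at least $\frac14(\lambda-\theta\beta/2)^2$.

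*Risk of a comparator.* Give weight $(\lambda+\theta\beta)/\mu\le\frac12a^{-1/p}$ to each reference attribute. Give weight $\frac12u_c(gS)^{-1/p}$ to each attribute of cell $c$. This vector lies in $W$. It has $P=\lambda+\theta\beta$, $Q=\theta\beta$, and conditional variance at most $\theta\beta^2$. By (3), its risk is at most $\frac14(\lambda-\theta\beta)^2+\frac12\theta\beta^2$.

Since $\beta\le\lambda/4$, the difference between the two risks is at least $\theta\beta(\frac\lambda4-\frac{11}{16}\beta)\ge\theta\beta\lambda/16$. □

*Proof (of Theorem 2.2).* If $\rho(n)$ is the larger term of $\Psi_k(n)$, let $(a_0,b_0)=(1,n)$. Otherwise let $a_0\le b_0$ attain the maximum in its definition. In both cases
$$b_0\le n,\qquad \rho(a_0)\rho(b_0)\ge\Psi_k(n)/2,\qquad n\min\{1,2k/a_0\}\le2b_0.$$
Take $p=\infty$, $\theta=g=1$, and
$$a=\lceil a_0\rceil,\quad b=\lceil2^{11}b_0\rceil,\quad h=\lfloor d/2b\rfloor,\quad\mu=\frac{\rho(a)}4,\quad\nu=\frac{\rho(b)}{32h}.$$
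Then $a\le b\le d/2$ and $d/4\le S\le d/2$. Condition (5) holds because $km=nd$. Also $\beta=\rho(b)/64\le\alpha/8$. Lemma 5.1 gives excess risk $\Omega(\rho(a)\rho(b))=\Omega(\Psi_k(n))$.

Let $X$ consist of all vectors that the construction can produce. Each has at most one nonzero reference attribute and one nonzero attribute per column. Comparing the $\ell_1$ and $\ell_2$ norms on each of these blocks, the learning curve of this problem at $t$ is at most
$$\mu\min\{1,\sqrt{a/t}\}+\nu h\min\{1,\sqrt{b/t}\}.$$
By Claim 2.1 this is at most $\rho(t)/2+\rho(t)/16\le\rho(t)$. The case $t=1$ shows that $X$ lies in the unit ball. □

*Proof (of Theorem 2.3).* Let $g=2k$ and $S_0=\lfloor d/(2k+1)\rfloor$. Take
$$a=b=\min\{S_0,\lceil\sqrt n\rceil\},\quad h=\lfloor S_0/b\rfloor,\quad\theta=\frac{\min\{1,b/\sqrt n\}}{80k},\quad\mu=\frac12,\quad\nu=\frac{h^{-1/q}}{16g}.$$
Then $a+gS\le d$ and $S\ge d/(12k)$. The left side of (5) is at most $512bd/(6400k)\le Sb$.

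Every example satisfies $\|x\|_q\le\mu+2g\nu h^{1/q}\le1$. Also $\alpha=b^{-1/p}/4$ and $\beta=(gb)^{-1/p}/32\le\alpha/8$.

Lemma 5.1 gives excess risk at least $b^{-2/p}\min\{1,b/\sqrt n\}$, up to a factor depending only on $k$. This is of order $n^{-1/p}$ when $b=\lceil\sqrt n\rceil$, and of order $d^{1-2/p}n^{-1/2}$ otherwise. □

### 5.2. The trace norm

*Proof (of Theorem 2.4).* Let $s=2r$, $\theta=r^{-1/2}$ and $u\in\{\pm1\}^r$. Given $\sigma$ and $\xi$, let $A$ and $B$ be $r\times r$ matrices of independent signs with means
$$\mathbf EA_{ij}=\theta(\sigma+\xi)/2,\qquad\mathbf EB_{ij}=-\theta\xi u_i .$$
Put $x=4\lambda\theta\operatorname{diag}(A,B)$.

The two mean matrices have spectral norm at most $\sqrt r$. An $r\times r$ matrix of independent, centered, bounded entries has spectral norm $O(\sqrt r)$ with probability at least $1-2e^{-r}$ (Vershynin, 2018, Theorem 4.4.5). So for a small universal $\lambda$, we have $x\in X$ except with probability $4e^{-r}$.

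Replace $x$ by $0$ in the exceptional case. This changes each risk by $O(re^{-r})$, and changes the law of the sample by at most $4me^{-r}$ in total variation. Both tend to zero, so it suffices to analyze the unmodified distribution.

If $w$ has diagonal blocks $w_A$ and $w_B$, then
$$P=\frac{4\lambda}r\mathbf 1^\top w_A\mathbf 1,\qquad Q=\frac{4\lambda}ru^\top w_B\mathbf 1.$$
The matrix $\operatorname{diag}(\mathbf 1\mathbf 1^\top/2r,\ u\mathbf 1^\top/4r)$ lies in $W$ and has $P=2\lambda$ and $Q=\lambda$. By (3), its risk is $O(1/r)$.

The learner's output satisfies $\mathbf EQ\le4\lambda(\mathbf E\|\bar u\|_2^2/r)^{1/2}$. If $\mathbf E\|\bar u\|_2^2\le r/64$, its expected risk is therefore at least $\lambda^2/16$.

To bound $\mathbf E\|\bar u\|_2^2$, let $\mathbf P_0$ be the law of the transcript when $u=0$. The likelihood ratio factors over examples as $\prod_tR_t$, where $R_t=\mathbf E_\xi[\Pi_A\Pi_B]/\mathbf E_\xi[\Pi_A]$ and
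$$\Pi_A=\prod\big(1+\theta A_{ij}(\sigma+\xi)/2\big)=1+O(k\theta),$$
$$\Pi_B=\prod\big(1-\theta\xi u_iB_{ij}\big)=1-\theta\xi\sum u_iB_{ij}+O(k^2\theta^2).$$
The products and the sum range over the observed entries of example $t$. Since $\mathbf E_\xi[\xi\Pi_A]=O(k\theta)$, we have $R_t=1+O(k^2/r)$.

Let $\mathbf E'$ denote expectation when example $t$ alone is drawn with $u=0$. The density of $\mathbf P_u$ with respect to this law is $R_t$. Hence
$$\mathbf E_{\mathbf P_u}\ln R_t\le\mathbf E'[R_t(R_t-1)]=\mathbf E'(R_t-1)^2=O(k^4/r^2).$$
By (4), $\mathbf E\|\bar u\|_2^2=O(mk^4/r^2)$. This is at most $r/64$ when $m\le c\,d^{3/2}/k^4$ and $c$ is small enough. □

## 6. Conclusions and Open Questions

For sign-invariant regression, the price of limited observation is governed by the product $\rho(a)\rho(b)$ with $ab=kn$. For power laws this product is no larger than the full-information rate, which explains the Ridge and Lasso results and extends them to every such norm with a dimension-free rate. For other curves the price can be polynomial. The $\ell_\infty$ ball needs $\tilde\Theta(d^3)$ attributes for a small constant excess risk at fixed $k$, against $O(d^2)$ with complete examples.

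Several questions remain.

- Theorem 2.2 is tight for the worst problem with a given learning curve. Individual problems may be easier, and we do not have a formula for each of them.
- Our lower bounds assume that the output lies in $W$. The rates for unrestricted predictors may differ.
- We have not optimized the logarithmic factors, or the dependence on $k$ in Theorem 2.3.
- Theorem 2.4 shows that a theory for matrix norms needs a parameter other than the learning curve.
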